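# A sharp decay threshold for generating Gaussian states by translation invariant networks of linear quantum stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Gaussian states on $\mathbb Z^\nu$ are invariant states of stable translation invariant networks of open quantum harmonic oscillators driven by vacuum fields. Finite range networks produce rational spectral densities, and we study the converse. A network has order $s\ge0$ if its drift, and the Ito matrix of the noise delivered by the reservoir of each site, are absolutely summable with the weight $(1+\text{distance})^s$. When countably many input fields per site are allowed, every rational state is generated by a stable network of order $s$ if and only if $\nu\le2$ or $\nu+2s<7$. The failure is exhibited by an explicit separable state with three modes per site and correlations of range two, and it persists when finitely many auxiliary modes per site are added. For $\nu\ge7$, no stable network with absolutely summable coefficients generates this state. With finitely many fields per site and $\nu=3$, order $0$ always suffices, while order $1$ does not. Whether finitely many fields suffice at order $0$ for $4\le\nu\le6$ is left open.

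*Keywords:* linear quantum stochastic network; invariant Gaussian state; reservoir engineering; sums of Hermitian squares; Wiener algebra.

## 1. Introduction

A quantum state can be prepared by coupling a system to reservoirs which make that state the attractor of the dynamics. For finitely many bosonic modes, this has been studied for pure Gaussian states [2, 3] and for prescribed dissipators [4]. On an infinite lattice, the main constraint is locality: the couplings have to decay with distance. Its role for free-fermion ground states is examined in [5].

Vladimirov and Petersen [1] consider translation invariant networks of open quantum harmonic oscillators with absolutely summable coefficients. They prove that a stable network has a unique invariant Gaussian state, on which their risk-sensitive analysis is based. They also observe that finite range interaction makes the spatial spectral density of this state rational (see also [6]).

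The present paper asks the converse question. Is every rational state the invariant state of a stable network, and how fast can the couplings of such a network decay? We measure the decay by a moment of order $s$ and allow countably many fields per site. For $\nu\le2$, finite range is enough. For $\nu\ge3$, all rational states can be generated exactly when

$$s<s_*:=\frac{7-\nu}{2}.\tag{1.1}$$

In particular, for $\nu\ge7$, the networks of [1] do not generate all finitely correlated Gaussian states.

The problem reduces to representing a positive semi-definite matrix function on the torus by Hermitian squares. Polynomial representations exist for strictly positive trigonometric polynomials in any dimension [7], and for semi-definite matrix polynomials in two variables [8, 9]. Our case $\nu\le2$ is a direct consequence of the latter theorem. In three or more variables, polynomial representations can fail [10]. The usual obstruction is a lowest-order Taylor term which is not a sum of squares.

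That obstruction needs differentiable factors, and absolutely convergent Fourier series need not be differentiable. The new results here are the obstruction at this low regularity and the construction which matches it. For the obstruction, we place the Choi–Lam form [12] across a curved submanifold. The curvature supplies one mixed second derivative, an idea going back to Schwartz's counterexample to spectral synthesis [13], and we show that this one derivative is enough. The construction uses the fact that algebraic factorization fails only in codimension three. This is due to Delzell [11] for scalar polynomials, and our matrix version follows the scheme used for surfaces in [9].

Section 2 describes the networks. Section 3 characterizes their invariant states. Sections 4 and 5 treat the two sides of (1.1). Section 6 concerns finitely many fields per site, and Section 7 concludes. Appendices A to C contain the longer proofs.

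## 2. Translation Invariant Networks of a Given Order

Each site $j\in\mathbb Z^\nu$ carries a vector $X_j$ of $n$ self-adjoint variables with $[X_j,X_k^{\rm T}]=2i\delta_{jk}\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. As in [1], they are governed by

$$dX_j=\sum_{k\in\mathbb Z^\nu}(A_{j-k}X_k\,dt+B_{j-k}\,dW_k),\tag{2.1}$$

with real matrices $A_\ell,B_\ell$. The vector $W_k$ consists of $m$ quantum Wiener processes in the vacuum state, arranged in conjugate pairs:

$$dW_j\,dW_k^{\rm T}=\delta_{jk}(I+iJ)\,dt,\qquad J=I_{m/2}\otimes\mathbf J,\qquad \mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

In contrast to [1], we also allow $m=\infty$, with square summable rows of $B_\ell$. The output fields play no part and are omitted.

If $b_1,b_2,\dots$ are the columns of $B_\ell$, let $G_\ell$ have the columns $b_1-ib_2,\ b_3-ib_4,\dots$. This is a bijection between real and complex couplings. The noise sent by the reservoir at the origin to the sites $a,b$ has the Ito matrix

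$$\Omega_{ab}:=B_a(I+iJ)B_b^{\rm T}=G_aG_b^*.$$

We identify a block Toeplitz matrix $F=(F_{j-k})$ with its spatial Fourier transform $\mathcal F(\sigma)=\sum_\ell e^{-i\ell^{\rm T}\sigma}F_\ell$ on $\mathbb T^\nu$. With $\langle\ell\rangle=1+|\ell|$, define for such $F$, and for a general block matrix $Q=(Q_{ab})_{a,b\in\mathbb Z^\nu}$,

$$\|F\|_s=\sum_\ell\langle\ell\rangle^s\|F_\ell\|,\qquad [Q]_s=\sum_{a,b}\langle a-b\rangle^s\|Q_{ab}\|.$$

The inequality $\langle a+b\rangle\le\langle a\rangle\langle b\rangle$ gives

$$[FQF^*]_s\le\|F\|_s^2\,[Q]_s.\tag{2.2}$$

**Definition.** The equations (2.1) form a *network of order $s\ge0$* if $\|A\|_s+[\Omega]_s<\infty$ and the physical realizability condition of [1, Theorem 1] holds:

$$A_\ell\Theta+\Theta A_{-\ell}^{\rm T}+\operatorname{Im}\sum_{a-b=\ell}\Omega_{ab}=0,\qquad\ell\in\mathbb Z^\nu.\tag{2.3}$$

The network is *stable* if $\mathcal A(\sigma)$ is Hurwitz for all $\sigma$. It has *finite range* if $m<\infty$ and only finitely many $A_\ell,B_\ell$ are nonzero.

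Thus order $0$ requires absolute convergence of the series which define $BB^{\rm T}$ and $BJB^{\rm T}$. For finite $m$,

$$[\Omega]_s<\infty\iff\|G\|_s<\infty.\tag{2.4}$$

Indeed, $[\Omega]_s\le\|G\|_s^2$. Conversely, choose a finite set of sites $b$ for which the rows of the $G_b$ span the rows of all $G_a$. Then $\|G_a\|\le c\sum_b\|G_aG_b^*\|$ for all $a$, with the sum over this set. Hence order $0$ with finite $m$ is exactly the class of state equations in [1].

## 3. Invariant Gaussian States and Positive Lifts

By a *state* we mean a zero-mean translation invariant Gaussian state with covariances $\mathbf E(X_jX_k^{\rm T})=P_{j-k}+i\delta_{jk}\Theta$, where the real matrices $P_\ell$ are the Fourier coefficients of a continuous function $\mathcal P$ satisfying

$$\mathcal K:=\mathcal P+i\Theta\succcurlyeq0.$$

The state is *rational* if $p\mathcal P$ is a trigonometric polynomial for some scalar trigonometric polynomial $p>0$. We take $p$ even, which is achieved by multiplying it by $p(-\sigma)$.

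By [1, Theorem 3] and (2.3), a stable network has the invariant state

$$\mathcal K(\sigma)=\int_0^\infty e^{t\mathcal A(\sigma)}\Big(\sum_{a,b}e^{-i(a-b)^{\rm T}\sigma}\Omega_{ab}\Big)e^{t\mathcal A(\sigma)^*}dt.\tag{3.1}$$

The proof there uses $B$ only through $BB^{\rm T}$, so it also covers $m=\infty$. We say that the network *generates* this state.

A state is generated *with auxiliary variables* if its $\mathcal K$ is a diagonal block of (3.1) for a network with a larger finite $n$. This includes closed loops with translation invariant coherent controllers.

An *$s$-lift* of a matrix function $\mathcal K$ is a positive semi-definite block matrix $Q$ with $[Q]_s<\infty$ whose symbol

$$\mathcal Q(\sigma,\sigma')=\sum_{a,b}e^{-ia^{\rm T}\sigma+ib^{\rm T}\sigma'}Q_{ab}$$

satisfies $\mathcal Q(\sigma,\sigma)=\mathcal K(\sigma)$. The symbol is a continuous positive semi-definite kernel. By (2.2), if $\|F\|_s<\infty$, then $FQF^*$ is an $s$-lift of $\mathcal F\mathcal K\mathcal F^*$.

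**Theorem 1.** *For a state and $s\ge0$, the following are equivalent:*

1. *it is generated by a stable network of order $s$, with $m\le\infty$;*
2. *it is generated with auxiliary variables by such a network;*
3. *$\mathcal K$ has an $s$-lift.*

*A lift of finite rank gives a network with finite $m$.*

**Proof.** The first assertion implies the second, since one can append decoupled damped modes.

Assume the second. By Wiener's lemma for polynomial weights, the spectrum of $A$ in the Banach algebra with the norm $\|\cdot\|_s$ is the union of the spectra of the matrices $\mathcal A(\sigma)$. This is a compact subset of the open left half-plane, so

$$\|e^{tA}\|_s\le ce^{-\gamma t},\qquad t\ge0,\tag{3.2}$$

for some $\gamma>0$. By (2.2), the integral $\int_0^\infty e^{tA}\Omega e^{tA^{\rm T}}dt$ converges in $[\cdot]_s$ and is an $s$-lift of (3.1). Its compression to the original variables is an $s$-lift of $\mathcal K$.

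Finally, let $Q$ be an $s$-lift of $\mathcal K$. It is a positive trace class operator on $\ell^2(\mathbb Z^\nu,\mathbb C^n)$, so $Q_{ab}=G_aG_b^*$, where the $G_a$ have $\operatorname{rank}Q$ columns. Take these couplings and $\mathcal A=-\frac12I$. Since $\operatorname{Im}\sum_{a-b=\ell}Q_{ab}=\delta_{\ell0}\Theta$, condition (2.3) holds, and (3.1) returns $\mathcal K$. ∎

If $\mathcal K$ is rational and has constant rank, as it does for pure states, then $\mathcal K^{1/2}$ is smooth and provides lifts of all orders. The difficulty comes from the frequencies at which the rank drops.

## 4. State Generation Below the Critical Order

We regard $\mathbb T^\nu$ as a real algebraic subset of $\mathbb R^{2\nu}$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\mathcal K\succcurlyeq0$ be a matrix trigonometric polynomial on $\mathbb T^\nu$. There is a real trigonometric polynomial $f$ whose zero set $Z$ is empty or has dimension at most $\nu-3$, and a real analytic semialgebraic matrix function $\Gamma$ on $\mathbb T^\nu\setminus Z$, such that $\mathcal K=\Gamma\Gamma^*$ there.*

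The lemma gives no useful bound on the derivatives of $\Gamma$ near $Z$. Such bounds are made unnecessary by replacing each field with many weak translates of itself.

**Lemma 2.** *Let $g$ be a smooth matrix function on $\mathbb T^\nu$. Then $gg^*$ has lifts $Q^L$, $L=1,2,\dots$, such that $[Q^L]_s\to\|gg^*\|_s$ for every $s\ge0$.*

**Proof.** Let $\pi_L$ be the uniform distribution on $\{1,\dots,L\}^\nu$, and put

$$Q^L_{ab}=\sum_c\pi_L(c)\,g_{a-c}\,g_{b-c}^*.$$

This is a lift of $gg^*$. Its $\ell$th diagonal $b\mapsto Q^L_{b+\ell,b}$ is the convolution $u_\ell*\pi_L$, where $u_\ell(b)=g_{b+\ell}g_b^*$.

For each fixed $c$, we have $\pi_L(\cdot-c)-\pi_L\to0$ in $\ell^1$. Hence the $\ell^1$-norm of $u_\ell*\pi_L$ tends to $\|\sum_bu_\ell(b)\|=\|(gg^*)_\ell\|$. It is also bounded by $\sum_b\|u_\ell(b)\|$, whose sum over $\ell$ with the weights $\langle\ell\rangle^s$ is at most $\|g\|_s^2$. Dominated convergence completes the proof. ∎

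We also use Glaeser's inequality [14]. For a trigonometric polynomial $\mathcal K\succcurlyeq0$, Taylor's formula gives $0\preccurlyeq\mathcal K(\sigma\mp\rho e_j)\preccurlyeq\mathcal K\mp\rho\,\partial_j\mathcal K+c\rho^2I$, whence

$$\pm\partial_j\mathcal K\preccurlyeq\rho^{-1}\mathcal K+c\rho I,\qquad\rho>0.\tag{4.1}$$

**Theorem 2.** *Consider a rational state on $\mathbb Z^\nu$.*

*(a) If $\nu\le2$, it is generated by a stable finite range network.*

*(b) If $3\le\nu\le6$, it is generated by a stable network with $m\le\infty$ which has order $s$ for every $s\in[0,s_*)$.*

**Proof.** (a) A positive semi-definite matrix trigonometric polynomial in at most two variables equals $\mathcal G\mathcal G^*$ for a rectangular matrix trigonometric polynomial $\mathcal G$ [9, Corollary 4.1]. Apply this to $p\mathcal K$, and take $\mathcal A=-\frac12pI$. The coefficients of $p\mathcal K$ have the imaginary parts $p_\ell\Theta$, so (2.3) holds, and (3.1) returns $\mathcal K$.

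(b) By Theorem 1, we need one matrix which is an $s$-lift for all $s<s_*$. Since $p^{-1/2}$ is smooth, we may replace $\mathcal K$ with the trigonometric polynomial $p\mathcal K$. Take $Z,\Gamma$ from Lemma 1. If $Z$ is empty, $\Gamma$ provides the lift, so assume it is not.

*Decomposition.* Put $\rho_k=2^{-k}$ and $u_0=1$. For $k\ge1$, choose smooth functions $u_k:\mathbb T^\nu\to[0,1]$ which equal $1$ within distance $\rho_k$ of $Z$, vanish beyond distance $2\rho_k$, and satisfy $|\partial^\alpha u_k|\le c_\alpha\rho_k^{-|\alpha|}$. Define

$$\chi_k=\sin(\pi u_k/2),\qquad\psi_k=\chi_k\cos(\pi u_{k+1}/2).$$

Then $\psi_k^2=\chi_k^2-\chi_{k+1}^2$, and $\psi_k$ vanishes near $Z$. Let

$$S_k=(\mathcal K+\rho_k^2I)^{-1/2},\qquad F_k=\rho_k^2\mathcal KS_k^2=\rho_k^2I-\rho_k^4S_k^2,\qquad R_k=\chi_k^2F_k.$$

Since $F_k-F_{k+1}=3\rho_{k+1}^2\mathcal K^2S_k^2S_{k+1}^2$, we have

$$R_k-R_{k+1}=g_kg_k^*,\qquad g_k:=\rho_{k+1}S_{k+1}\begin{bmatrix}\sqrt3\,\chi_k\mathcal KS_k&\ \psi_k\Gamma\end{bmatrix}.$$

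Each $g_k$ is smooth on the whole torus. As $\|R_k\|\le\rho_k^2$ pointwise, we obtain the uniformly convergent series

$$\mathcal K=(\mathcal KS_0)^2+\sum_{k\ge0}g_kg_k^*.\tag{4.2}$$

*Estimate.* Write $\rho=\rho_k$ and $S=S_k$. For $\alpha\ne0$,

$$\|S(\partial^\alpha\mathcal K)S\|\le c_\alpha\rho^{-|\alpha|}.$$

This follows from (4.1) if $|\alpha|=1$, and from $\|S\|\le\rho^{-1}$ and $\rho\le1$ otherwise.

The derivative $\partial^\alpha(S^2)$ is a finite linear combination of products $S\prod_j\big(S(\partial^{\alpha_j}\mathcal K)S\big)S$ with $\sum_j\alpha_j=\alpha$. Therefore, for all $\alpha$,

$$\|\partial^\alpha R_k\|\le c_\alpha\rho^{2-|\alpha|}.$$

A compact semialgebraic set of dimension at most $e$ is covered by $O(\rho^{-e})$ balls of radius $\rho$ [15, Chapter 5]. Hence the support of $R_k$ has volume $O(\rho^3)$.

Fix an integer $r>s+\nu/2$. The Cauchy–Schwarz inequality and the Plancherel identity give

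$$\|R_k\|_s\le\Big(\sum_\ell\frac{\langle\ell\rangle^{2s}}{(1+\rho|\ell|)^{2r}}\Big)^{1/2}\Big(\sum_\ell(1+\rho|\ell|)^{2r}\|(R_k)_\ell\|^2\Big)^{1/2}\le c\,\rho^{-s-\nu/2}\rho^{2+3/2}=c\,\rho^{s_*-s}.$$

*Summation.* By Lemma 2, $g_kg_k^*$ has a lift $Q^{(k)}$ with

$$[Q^{(k)}]_s\le c\rho_k^{s_*-s}$$

for both $s=0$ and $s=s_*$, where $c$ is independent of $k$. Hölder's inequality extends this bound to $0\le s\le s_*$. Thus $\sum_kQ^{(k)}$ converges in $[\cdot]_s$ for every $s<s_*$. Adding a lift of the first term of (4.2) gives the required lift of $\mathcal K$. ∎

## 5. A Finitely Correlated State at the Critical Order

The matrix of the Choi–Lam biquadratic form [12] is

$$C_0(x)=\begin{bmatrix}x_1^2+x_2^2&-x_1x_2&-x_1x_3\\-x_1x_2&x_2^2+x_3^2&-x_2x_3\\-x_1x_3&-x_2x_3&x_3^2+x_1^2\end{bmatrix}.$$

Its principal minors of orders one and two are nonnegative. So is its determinant $x_1^2x_2^4+x_2^2x_3^4+x_3^2x_1^4-3x_1^2x_2^2x_3^2$, by the arithmetic-geometric mean inequality. Hence $C_0\succcurlyeq0$.

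However, $C_0$ is not the Gram matrix of three linear maps $x\mapsto\sum_px_pw_{jp}$, $j=1,2,3$, into a real Hilbert space. Otherwise, the diagonal entries would give $w_{13}=w_{21}=w_{32}=0$ and $\|w_{jj}\|=1$. The other entries would then give $\langle w_{jj},w_{kk}\rangle=-1$ for $j\ne k$, and so $\|w_{11}+w_{22}+w_{33}\|^2=-3$.

We use the invertible change of variables and basis

$$C(y)=\tfrac12V^{\rm T}C_0(y_1+y_2+y_3,\ y_1+y_2,\ 2y_1)V,\qquad V=\begin{bmatrix}1&1&1\\0&1&1\\0&1&-1\end{bmatrix}.$$

It preserves both properties. On the plane $\Pi=\{y\in\mathbb R^3:y_3=0\}$, direct calculation gives

$$C_{jj}=\lambda_j^2,\qquad\lambda_1=y_1+y_2,\quad\lambda_2=y_1-y_2,\quad\lambda_3=3y_1+y_2.\tag{5.1}$$

For a kernel $\beta$ on $\mathbb R^3\times\mathbb R^3$ and $h\in\Pi$, define the mixed difference

$$\Delta_h\beta(y,z)=\beta(y+h,z+h)-\beta(y+h_1e_1,z+h_1e_1)-\beta(y+h_2e_2,z+h_2e_2)+\beta(y,z).$$

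The next lemma, proved in Appendix B, strengthens the property of $C$ just established. It assumes no continuity.

**Lemma 3.** *There is no positive semi-definite kernel $\beta:\mathbb R^3\times\mathbb R^3\to\mathbb C^{3\times3}$ such that $\beta(y,y)=C(y)$ for all $y$ and $\Delta_h\beta(y,z)$ is independent of $(y,z)$ for each $h\in\Pi$.*

Let $\nu\ge3$, and write $d=\min(\nu-3,4)=d_1+d_2$ with $d_1,d_2\in\{0,1,2\}$. Split the spatial frequency as

$$\sigma=(\tau,\xi,\eta,\zeta)\in\mathbb T^3\times\mathbb T^{d_1}\times\mathbb T^{d_2}\times\mathbb T^{\nu-3-d}.$$

Put $\mathcal N(\sigma)=C(Y_1,Y_2,Y_3)$, where

$$Y_1=\sum_{j=1}^{d_1}(1-\cos\xi_j)-\cos\tau_1,\qquad Y_2=\sum_{j=1}^{d_2}(1-\cos\eta_j)-\cos\tau_2,\qquad Y_3=-\cos\tau_3.$$

The function $\mathcal N$ is real, even and positive semi-definite. Therefore

$$n=6,\qquad\Theta=\tfrac12\mathbf J\otimes I_3,\qquad\mathcal P=I_2\otimes(\tfrac12I_3+\mathcal N)\tag{5.2}$$

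defines a state, with $P_\ell=0$ whenever $|\ell_1|+\dots+|\ell_\nu|>2$. It is the vacuum displaced by a classical Gaussian field, and hence is separable. Since $(I_2+i\mathbf J)(1,i)^{\rm T}=0$,

$$U^*\mathcal KU=\mathcal N,\qquad U:=2^{-1/2}(1,i)^{\rm T}\otimes I_3.\tag{5.3}$$

**Theorem 3.** *Let $\nu\ge3$ and $s\ge\max(0,s_*)$. No stable network of order $s$ generates the state (5.2), even with auxiliary variables and $m=\infty$.*

**Proof.** Suppose such a network exists. By Theorem 1 and (5.3), $\mathcal N$ has an $s$-lift $Q$. Note that $s\ge\max(0,s_*)=2-d/2$.

*A measure on the zero set.* For small $\xi,\eta$, the functions $Y_1,Y_2,Y_3$ vanish on the $d$-dimensional surface

$$\tau_1=\arccos\sum_j(1-\cos\xi_j),\qquad\tau_2=\arccos\sum_j(1-\cos\eta_j),\qquad\tau_3=\pi/2,\qquad\zeta=0.$$

For small $\delta>0$, let $\mu_\delta$ be a probability measure on this surface under which $\xi$ and $\eta$ are independent, with smooth densities supported in the balls of radius $\delta$ about the origin.

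The first two equations describe hypersurfaces whose defining functions have the Hessian $-I$ at the origin. A smooth compactly supported density on an $e$-dimensional hypersurface with nonzero Gaussian curvature has a Fourier transform which decays with the exponent $e/2$ [16, Chapter VIII, §3]. Consequently, $\widehat\mu_\delta(\ell)=\int e^{-i\ell^{\rm T}\sigma}d\mu_\delta$ satisfies

$$|\ell_1\ell_2\,\widehat\mu_\delta(\ell)|\le c_\delta\langle\ell_1\rangle^{1-d_1/2}\langle\ell_2\rangle^{1-d_2/2}\le c_\delta\langle\ell\rangle^s.\tag{5.4}$$

*Rescaling.* Regard $y,z\in\mathbb R^3$ as shifts of $\tau$, and define the positive semi-definite kernels

$$\beta_{\delta,\varepsilon}(y,z)=\varepsilon^{-2}\int\mathcal Q(\sigma+\varepsilon y,\sigma+\varepsilon z)\,d\mu_\delta(\sigma).$$

On the surface, $\|\mathcal N(\sigma+y)\|\le c|y|^2$. By the Cauchy–Schwarz inequality, $\|\beta_{\delta,\varepsilon}(y,z)\|\le c|y||z|$ uniformly in $\delta$ and $\varepsilon$. On the diagonal,

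$$\lim_{\varepsilon\to0}\beta_{\delta,\varepsilon}(y,y)=C_\delta(y):=\int C(y_1\sin\tau_1,\ y_2\sin\tau_2,\ y_3)\,d\mu_\delta,$$

and $C_\delta(y)\to C(y)$ as $\delta\to0$. Furthermore, with $\ell=a-b$,

$$\Delta_h\beta_{\delta,\varepsilon}(y,z)=\sum_{a,b}Q_{ab}\,\widehat\mu_\delta(\ell)\,e^{-i\varepsilon(a^{\rm T}y-b^{\rm T}z)}\,\frac{(e^{-i\varepsilon h_1\ell_1}-1)(e^{-i\varepsilon h_2\ell_2}-1)}{\varepsilon^2}.$$

By (5.4), the terms are dominated by the summable family $c_\delta|h_1h_2|\langle a-b\rangle^s\|Q_{ab}\|$. As $\varepsilon\to0$, the sum therefore tends to

$$-h_1h_2\sum_{a,b}Q_{ab}\,\widehat\mu_\delta(\ell)\,\ell_1\ell_2,$$

which does not depend on $(y,z)$.

*Passage to the limit.* By Tychonoff's theorem, $\beta_{\delta,\varepsilon}$ has a cluster point $\beta_\delta$ for pointwise convergence as $\varepsilon\to0$. In turn, $\beta_\delta$ has a cluster point $\beta$ as $\delta\to0$. The kernel $\beta$ is positive semi-definite, its diagonal is $C$, and its differences $\Delta_h\beta$ are independent of $(y,z)$. This contradicts Lemma 3. ∎

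Theorems 2 and 3 together answer the question of the introduction.

**Corollary 1.** *Let $\nu\ge1$ and $s\ge0$. Every rational state on $\mathbb Z^\nu$, for every $n$ and $\Theta$, is generated by a stable network of order $s$ with $m\le\infty$ if and only if*

$$\nu\le2\qquad\text{or}\qquad\nu+2s<7.$$

*The same criterion holds if auxiliary variables are allowed, or if only finitely correlated states are considered.*

The proof also has a classical consequence. If $\mathcal N=\sum_kg_kg_k^*$ with $\sum_k\|g_k\|_0^2<\infty$, then $\mathcal N$ has a $0$-lift. Hence we obtain the following.

**Corollary 2.** *For $\nu\ge7$, the $3\times3$ trigonometric polynomial $\mathcal N\succcurlyeq0$ is not a finite sum of Hermitian squares of absolutely convergent Fourier series. Thus the finitely dependent Gaussian field with spectral density $\mathcal N$ is not a moving average of a finite-dimensional white noise with absolutely summable coefficients.*

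These obstructions concern exact generation. For any $\varepsilon>0$, the function $\mathcal K+\varepsilon I$ of the state (5.2) is strictly positive. By [7] and the proof of Theorem 2(a), it is generated by a finite range network.

## 6. Finitely Many Input Fields per Site

Theorems 2(a) and 3 apply directly to the networks of [1], whereas Theorem 2(b) may use infinitely many fields. The next theorem treats the remaining physical dimension.

**Theorem 4.** *(a) Every rational state on $\mathbb Z^3$ is generated by a stable network of order $0$ with finite $m$.*

*(b) For $\nu\ge3$, no stable network of order $1$ with finite $m$ generates the state (5.2), even with auxiliary variables.*

**Proof.** Part (a) is proved in Appendix C. Part (b) follows from the classical lowest-order term argument. Suppose such a network exists. By (3.1) and (5.3),

$$\mathcal N=\int_0^\infty\Phi_t\Phi_t^*\,dt,\qquad\Phi_t=U^*e^{t\mathcal A}\mathcal G,$$

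where $U$ is padded with zeros for the auxiliary variables. By (2.4) and (3.2), $\Phi_t$ is continuously differentiable, with an exponentially decaying $C^1$-norm.

Let $\sigma_0$ have $\tau_1=\tau_2=\tau_3=\pi/2$ and all other coordinates zero. Then $\mathcal N(\sigma_0)=0$, so $\Phi_t(\sigma_0)=0$ for all $t$. With $\partial_y$ denoting the derivative along $y$, dominated convergence gives

$$C(y)=\lim_{\varepsilon\to0}\varepsilon^{-2}\mathcal N(\sigma_0+\varepsilon y)=\int_0^\infty\partial_y\Phi_t(\sigma_0)\,\partial_y\Phi_t(\sigma_0)^*\,dt.$$

Taking real parts represents $C$ as a Gram matrix of linear maps, which is impossible. ∎

In particular, for $\nu=3$ and $1\le s<2$, the state (5.2) is generated at order $s$, but only with infinitely many fields per site.

## 7. Conclusion

The invariant states of stable networks of order $s$ are exactly those whose quantum spectral density has an $s$-lift, and auxiliary variables do not enlarge this set. With countably many fields per site, the set contains all rational states precisely when $\nu\le2$ or $\nu+2s<7$.

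For absolutely summable coefficients and finitely many fields, as in [1], all rational states are generated when $\nu\le3$, and some finitely correlated states are not generated when $\nu\ge7$. We have not decided whether finitely many fields suffice for $\nu=4,5,6$.

## Appendix A. Proof of Lemma 1

Let $K_1,K_2$ be the pointwise real and imaginary parts of $\mathcal K$. Then

$$\mathcal K=\tfrac12\begin{bmatrix}I&iI\end{bmatrix}\begin{bmatrix}K_1&-K_2\\K_2&K_1\end{bmatrix}\begin{bmatrix}I&iI\end{bmatrix}^*,$$

and the middle factor is positive semi-definite. So we may assume that $\mathcal K$ is real symmetric.

Let $\mathcal R$ be the ring of real trigonometric polynomials, a regular domain of dimension $\nu$, and let $\mathbb F$ be its field of fractions. Diagonalize $\mathcal K$ by congruence over $\mathbb F$. The diagonal entries are nonnegative rational functions, hence sums of squares by Artin's theorem [17, §6.1]. This gives $\mathcal K_{jk}=\gamma_j\cdot\gamma_k$ for some vectors $\gamma_j\in\mathbb F^r$.

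For a submodule $M\subset\mathbb F^r$, let $M^\#=\{x\in\mathbb F^r:x\cdot M\subset\mathcal R\}$. Put

$$M_0=\sum_j\mathcal R\gamma_j,\qquad\Lambda=\mathcal R^r,\qquad M=M_0+(\Lambda+M_0)^\#,\qquad E=M^\#.$$

Here $M_0\subset M_0^\#$ and $(\Lambda+M_0)^\#=\Lambda\cap M_0^\#$. It follows that $M$ is finitely generated, spans $\mathbb F^r$, and satisfies $M_0\subset M\subset E$.

*Self-duality in codimension one.* The operation $\#$ commutes with localization for finitely generated modules. At a prime of height one, the local ring is a discrete valuation ring, so the localization of $\Lambda+M_0$ is free and equals its double dual. Hence, after localization,

$$E=M_0^\#\cap(\Lambda+M_0)=(M_0^\#\cap\Lambda)+M_0=M.$$

Thus $E$ is self-dual at every prime of height one. A normal domain is the intersection of its localizations at these primes, so the dot product on $E$ takes values in $\mathcal R$.

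*Freeness in codimension two.* Since $E\cong\operatorname{Hom}(M,\mathcal R)$, it is the kernel of a map between free modules of finite rank. A regular local ring of dimension at most two has global dimension at most two. So $E$ is free at all primes of height at most two.

The primes at which $E$ is not free form a closed set, defined by an ideal $(f_1,\dots,f_q)$. Put $f=\sum_jf_j^2$. Its real zero set $Z$ is empty or has dimension at most $\nu-3$. The module $E_f=E[1/f]$ is locally free, hence projective, over $\mathcal R_f=\mathcal R[1/f]$.

*Positivity.* Let $\sigma\in\mathbb T^\nu\setminus Z$, and take a basis of $E$ over the local ring of $\sigma$. By self-duality and normality, its Gram matrix and the inverse of this matrix have entries in that ring. The Gram matrix is positive semi-definite on a dense subset of the torus and nonsingular at $\sigma$. It is therefore positive definite at $\sigma$.

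Choose $E'$ with $E_f\oplus E'=\mathcal R_f^k$. Equip $E'$ with the restriction of the standard form on $\mathcal R_f^k$, equip $E_f$ with the dot product from $\mathbb F^r$, and take the orthogonal sum. The resulting form on $\mathcal R_f^k$ has a matrix $H$ which is positive definite on $\mathbb T^\nu\setminus Z$.

Since $\gamma_j\in E_f$, we have $\mathcal K=THT^{\rm T}$ for a matrix $T$ over $\mathcal R_f$. The function $\Gamma=TH^{1/2}$ has the required properties. ∎

## Appendix B. Proof of Lemma 3

Suppose $\beta$ exists. Replacing it with its real part, we can write

$$\beta_{jk}(y,z)=\langle f_j(y),f_k(z)\rangle$$

with maps $f_j$ into a real Hilbert space. Evaluation at $y=z=0$ shows that

$$\Delta_h\beta(y,z)=h_1h_2L,\qquad L:=\partial_1\partial_2C.\tag{B.1}$$

Write $\lambda_j(y)=\alpha_{j1}y_1+\alpha_{j2}y_2$. By (5.1), all these coefficients are nonzero, and $L_{jj}=2\alpha_{j1}\alpha_{j2}$.

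*Step 1: $f_j$ is linear on $\Pi$.* For $y,z\in\Pi$, choose

$$h_1=-\lambda_j(y)/\alpha_{j1},\qquad h_2=-\lambda_j(z)/\alpha_{j2}.$$

Since $\|f_j\|=|\lambda_j|$ on $\Pi$, we have $f_j(y+h_1e_1)=f_j(z+h_2e_2)=0$. Thus (B.1) becomes

$$\langle f_j(y+h),f_j(z+h)\rangle+\langle f_j(y),f_j(z)\rangle=2\lambda_j(y)\lambda_j(z).$$

As $\lambda_j(y+h)=-\lambda_j(z)$ and $\lambda_j(z+h)=-\lambda_j(y)$, each term on the left has modulus at most $|\lambda_j(y)\lambda_j(z)|$. So each equals $\lambda_j(y)\lambda_j(z)$. It follows that $f_j(y)=\lambda_j(y)u_j$ on $\Pi$ for a unit vector $u_j$.

*Step 2: the function $\phi(h)=\langle f_j(e_3+h),u_k\rangle$ is affine on $\Pi$.* Apply the $(j,k)$ entry of (B.1) with $y=e_3$ and $z\in\Pi$. The coefficient of $\lambda_k(z)$ must vanish, which gives

$$\phi(h)-\phi(h_1e_1)-\phi(h_2e_2)+\phi(0)=0.$$

For $h_1h_2\ne0$, the remaining terms then give

$$\alpha_{k1}\frac{\phi(h_2e_2)-\phi(0)}{h_2}+\alpha_{k2}\frac{\phi(h_1e_1)-\phi(0)}{h_1}=L_{jk}.$$

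Both quotients are therefore constant. Hence $\phi(h)=\phi(0)+b_1h_1+b_2h_2$, with $\alpha_{k1}b_2+\alpha_{k2}b_1=L_{jk}$.

Now let $j=k$. We have $\phi(h)^2\le C_{jj}(e_3+h)$, and the right-hand side is $\lambda_j(h)^2$ plus an affine function of $h$. So the linear part of $\phi$ vanishes on the line $\lambda_j=0$ and is a multiple of $\lambda_j$. The relation $L_{jj}=2\alpha_{j1}\alpha_{j2}$ then forces

$$\langle f_j(e_3+h),u_j\rangle=\lambda_j(h)+\text{const}.\tag{B.2}$$

*Step 3: $C$ is a Gram matrix of linear maps.* Put $r_j(h)=f_j(e_3+h)-\lambda_j(h)u_j$ for $h\in\Pi$. By (B.2), the function $\|r_j(h)\|^2$ is affine. Being nonnegative on the plane, it is constant.

By Step 2, $\langle r_j(h),u_k\rangle$ is affine. It is also bounded, hence constant. Expanding $C_{jk}(e_3+h)$ now shows that $\langle r_j(h),r_k(h)\rangle$ is a polynomial in $h$. It too is bounded, hence constant. Therefore

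$$C_{jk}(y)=\big\langle\lambda_j(y)u_j+y_3r_j(0),\ \lambda_k(y)u_k+y_3r_k(0)\big\rangle$$

for $y_3=1$, and for all $y$ by homogeneity and continuity. This contradicts the property of $C$ established in Section 5. ∎

## Appendix C. Proof of Theorem 4(a)

As in Theorem 2(b), we may assume that $\mathcal K$ is a trigonometric polynomial. By Theorem 1, it suffices to find a matrix function $\mathcal G$ with finitely many columns such that $\mathcal K=\mathcal G\mathcal G^*$ and $\|G\|_0<\infty$.

The set $Z$ of Lemma 1 is now finite, and we may assume it is nonempty. By the Łojasiewicz inequality [17, §2.6], there is a power $\varphi$ of $f$ such that all the functions $\varphi\,\partial_j^2\Gamma$ are bounded. Outside $Z$, put

$$S=(\mathcal K+\varphi^2I)^{1/2},\qquad\mathcal G=S^{-1}\begin{bmatrix}\mathcal K&\varphi\Gamma\end{bmatrix}=\begin{bmatrix}S-\varphi^2S^{-1}&\ \varphi S^{-1}\Gamma\end{bmatrix}.$$

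Then $\mathcal G\mathcal G^*=\mathcal K$, and $\mathcal G$ is analytic and semialgebraic outside $Z$.

*The function $\mathcal G$ is Lipschitz.* Let $\partial=\partial_j$. In an eigenbasis of $S$ with eigenvalues $s_a$,

$$(\partial S)_{ab}=\frac{(\partial(S^2))_{ab}}{s_a+s_b}.$$

This is bounded, as can be seen by applying (4.1) to $S^2$ on the span of the two eigenvectors, with $\rho=s_a+s_b$. (This is the known Lipschitz property of the matrix square root [18].)

The matrices $\varphi S^{-1}$ and $S^{-1}\Gamma$ are contractions. By the product rule, every term of $\partial\mathcal G$ is therefore bounded, except possibly $\varphi S^{-1}\partial\Gamma$. To bound it, multiply the identity

$$2\,\partial\Gamma\,\partial\Gamma^*=\partial^2\mathcal K-\Gamma\,\partial^2\Gamma^*-\partial^2\Gamma\,\Gamma^*$$

by $\varphi S^{-1}$ on both sides. The first term on the right stays bounded. The other two become, up to sign, $(S^{-1}\Gamma)(\varphi\,\partial^2\Gamma)^*(\varphi S^{-1})$ and its adjoint, which are bounded as well. Hence $\mathcal G$ extends to a Lipschitz function on $\mathbb T^3$.

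*Absolute summability.* Let $v$ be the real or imaginary part of an entry of $\partial_k\mathcal G$. It is bounded and semialgebraic. Its restrictions to the coordinate circles avoiding $Z$ have a uniformly bounded number of monotonicity intervals [19, Chapter 3], and hence uniformly bounded variation. The Łojasiewicz inequality also gives

$$|\nabla v|\le c\operatorname{dist}(\cdot,Z)^{-N}$$

for some $N\ge1$.

Let $0<h\le r<1$. The circles in the direction $e_j$ which pass within distance $2r$ of $Z$ have a cross-section of area $O(r^2)$. We use the variation bound on these circles and the gradient bound on the others:

$$\int_{\mathbb T^3}|v(\sigma+he_j)-v(\sigma)|^2d\sigma\le c\,(hr^2+h^2r^{-2N}).$$

With $r=h^{1/(2N+2)}$, the right-hand side is $O(h^{1+\epsilon})$, where $\epsilon=1/(N+1)$. Thus $v$ belongs to the Sobolev space $H^{1/2+\epsilon/4}$, and $\mathcal G\in H^{3/2+\epsilon/4}(\mathbb T^3)$. The Cauchy–Schwarz inequality gives $\sum_\ell\|G_\ell\|<\infty$. ∎
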